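\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{What Greedy Density Trees Can Learn:\\ Consistency and Rates for LinCDE Trees in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trees for conditional density estimation are grown greedily, and a greedy search can overlook covariates that matter only jointly. We consider a continuous conditional density that depends on a fixed number $s$ of $d$ covariates, with $\log d=o(n)$. The covariates may be dependent, provided that each has, given the others, a density bounded above and below on its range. We give a necessary and sufficient condition for the LinCDE tree of Gao and Hastie, with a growing basis and histogram leaves, to be consistent uniformly over such designs. If the condition fails, no greedy tree that scores covariates one at a time is uniformly consistent. In regression with independent noise, the condition holds for almost every Lipschitz regression function, in the sense of prevalence. For an open dense set of $C^1$ conditional densities and designs of full support, the suitably tuned tree converges at a polynomial rate. If the dependence among covariates is summable, the sup-norm rate is $(\log(nd)/n)^{1/(s+3)}$, which is minimax when $d$ is polynomial in $n$. Finally, for polynomial regression functions with $s\ge2$, bounded noise and uniform covariates, the worst-case squared error is of exact order $(\log(nd)/n)^{1/s}$, up to a logarithm when $s=2$.
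\end{abstract}

\section{Introduction}

A basic question about tree methods is whether greedy splitting finds the covariates that matter. A regression tree compares mean responses on the two sides of a split \citep{breiman}. Positive and negative effects can cancel in this comparison, and then an influential covariate looks like noise. The LinCDE tree of \citet{gao} compares whole response distributions. Their experiments suggest that it estimates conditional densities well and ignores nuisance covariates, but their theory concerns approximation and computation, and does not show that the fitted tree converges.

There are two difficulties in proving that it does. First, no greedy tree works for every model, as the exclusive-or of two covariates shows. High-dimensional theory therefore typically assumes either additivity, or that every region contains a good split. The second assumption is close to the desired conclusion. Second, with dependent covariates every split changes the distribution of the relevant covariates inside the node. A signal that is visible at the root may cancel further down.

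In this paper, we show that splitting on distributions resolves both difficulties for almost all models. The reason is easiest to see in the regression model $y=m(x)+\xi$. The mean of $m$ over a slice of the covariate space depends on the design, and a design can make all these means equal. The set of values that $m$ takes on the slice does not depend on the design, and it is determined by the distribution of $y$. Cancellation in distribution thus forces every slice to take the same values, which almost no function does.

The paper is organized as follows. Section~\ref{sec:background} states the problem and reviews earlier work, and Section~\ref{sec:tree} specifies the tree. The results come in three steps.
\begin{itemize}
\item In Section~\ref{sec:blind}, we characterize the conditional densities for which the LinCDE tree is uniformly consistent. No other one-covariate splitting rule is uniformly consistent for a larger class.
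\item In Sections~\ref{sec:latin} and~\ref{sec:finite}, we show that this class contains almost every Lipschitz regression model. In contrast, the same tree with a fixed finite basis, such as the mean alone, fails on an open set of models when $s\ge3$.
\item In Section~\ref{sec:rates}, we obtain the minimax rate on an open dense set of $C^1$ conditional densities under summable dependence, and the worst-case rate for polynomial interactions under a uniform design.
\end{itemize}
Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.

\section{Background}\label{sec:background}

\subsection{Problem Formulation}

We observe $n\ge2$ independent copies of $(X,Y)\in[0,1]^d\times[0,1]$. An unbounded response is first mapped to $[0,1]$ by an increasing transformation. Subscripts on $x$ denote coordinates. The conditional density $f(y\mid x)$ depends only on $x_S$, and we label the coordinates so that $S=\{1,\dots,s\}$. The tree does not know $S$. Throughout, $s$ is fixed and $f$ is continuous on $[0,1]^{s+1}$.

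\begin{definition}
A \emph{design} in $\calD(K,d)$ is the law of a vector $X$ with coordinates $X_j=a_j+\ell_jU_j$. Here $0\le a_j\le a_j+\ell_j\le1$, the vector $U$ has a density on $[0,1]^d$, and the conditional density of each $U_j$ given the other coordinates lies in $[1/K,K]$. The design is \emph{full} if every $\ell_j=1$.
\end{definition}

The definition involves no independence, smoothness or mixing, and the joint density may be exponentially large or small in $d$. Our main loss is
\[
\calL(\hat f)=\iint\big|\hat f(y\mid x)-f(y\mid x)\big|\,dy\,P(dx),
\]
and we write $L=\log(nd)/n$. A \emph{box} is a product of intervals, some of which may be single points.

\subsection{Literature}

One line of work analyzes CART under structural assumptions. \citet{scornet} prove consistency for additive models, and \citet{klusowski} allow high dimensions and arbitrary designs. Beyond additivity, \citet{chi} and \citet{mazumder} obtain polynomial rates from the sufficient impurity decrease condition: in every box, some split removes a fixed fraction of the variance of the regression function. \citet{syrgkanis} treat binary covariates. \citet{xucart} obtain locally adaptive rates for threshold stopping, again under structural assumptions. Globally optimized trees avoid such conditions, at a much higher computational cost \citep{xuopt}.

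A second line identifies obstacles to greedy learning. For uniform binary covariates, \citet{tan} relate the success of CART to the merged staircase property. Our necessity proof is a symmetry argument in the same spirit. \citet{brutzkus} show that greedy trees learn juntas under randomly perturbed product designs. Outside tree methods, it is known that transformations of the response reveal more covariates than its mean does \citep{joshi}, and \citet{andoni} use the squared response to learn sparse polynomials. We borrow that device in Section~\ref{sec:poly}. \citet{azadkia} select variables greedily by conditional dependence, assuming that progress is always possible.

A third line studies trees that split on distributions. The consistency theory of \citet{cevid} requires every covariate to be split with positive probability, and that of \citet{angelim} assumes that the cells shrink. Neither result derives consistency from the splitting criterion.

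Our results differ in two respects. We derive the existence of good splits for almost all models, and one exceptional set of models serves for all designs. This uniformity lets us handle many dependent nuisance covariates.

\section{LinCDE Trees}\label{sec:tree}

Let $z_1,z_2,\dots$ be functions in the Sobolev space $H^3[0,1]$, linearly independent modulo constants. Assume that, together with the constants, they span a dense subspace of $C[0,1]$. Cubic splines on nested knots with vanishing mesh are an example. Put $z=(z_1,\dots,z_k)^\top$, $V_k=\operatorname{span}(1,z_1,\dots,z_k)$, and
\[
\psi(\beta)=\log\int_0^1e^{z(y)^\top\beta}dy,\qquad \Omega_{jl}=\int_0^1z_j'''z_l'''.
\]
Fix a ridge parameter $\lambda>0$. Let $n_A$ and $\bar z_A$ be the sample size and the average of $z(Y)$ in a box $A$. Given a threshold $\tau\in(0,1]$, the tree applies the following steps, starting from $A=[0,1]^d$.
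\begin{itemize}
\item \textit{Fitting.} Let $\hat\beta_A$ maximize $\bar z_A^\top\beta-\psi(\beta)-\lambda\beta^\top\Omega\beta$.
\item \textit{Splitting.} A split $\sigma$ cuts one side of $A$ and produces children $A_1,A_2$. It is admissible if each child has at least $n\tau$ observations. Its score is
\begin{equation}\label{eq:score}
\Delta(A,\sigma)=\frac{n_{A_1}n_{A_2}}{n\,n_A}
(\bar z_{A_1}-\bar z_{A_2})^\top\big(\nabla^2\psi(\hat\beta_A)+2\lambda\Omega\big)^{-1}(\bar z_{A_1}-\bar z_{A_2}).
\end{equation}
If the best admissible split has score at least $\tau$, make it and repeat in both children. Otherwise, or if $\hat\beta_A$ does not exist, $A$ is a leaf.
\item \textit{Reporting.} In each leaf, $\hat f$ is the histogram of the responses with $B$ equal bins.
\end{itemize}
Up to a factor $2/n$, \eqref{eq:score} is the quadratic split statistic of \citet{gao}, with a uniform carrier and exact integrals. Thresholding the score is one of their stopping rules. The histogram is the saturated case of the method of \citet{lindsey}. It lets the resolution of the final estimate grow while the penalty used for splitting stays fixed. The same data are used for splitting and for reporting.

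\section{Consistency}

In this section, we identify the only obstacle to uniform consistency and show that it is rare.

\subsection{Blind Designs}\label{sec:blind}

\begin{definition}
A design in $\bigcup_K\calD(K,s)$ is \emph{blind} for $f$ if $Y$ is independent of each single $X_j$ but is not independent of $X$.
\end{definition}

We compare LinCDE with all \emph{marginal greedy trees}. At each node of such a tree, every covariate proposes at most one split into nonempty children, together with a score. The proposal is computed from that covariate's values and the responses in the node, by a rule common to all covariates. The highest score wins, and ties are broken by a uniformly random ordering of the covariates drawn in advance. The tree may then be pruned in any way, and the estimate may be anything that is constant in $x$ on each leaf. The rule may depend on $n$, $d$ and even $f$.

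\begin{theorem}[Characterization]\label{thm:main}
For a continuous conditional density $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] No design is blind for $f$.
\item[(ii)] For every $K$, the LinCDE tree satisfies $\sup_{\calD(K,d)}\EE\calL(\hat f)\to0$ whenever $d,k,B,\tau$ depend on $n$ in such a way that
\[
k\to\infty,\qquad B\to\infty,\qquad \tau\to0,\qquad \frac{B+\log(nd)}{n\tau}\to0 .
\]
\item[(iii)] For every $K$, some marginal greedy tree satisfies $\sup_{\calD(K,d)}\EE\calL(\hat f)\to0$ when $d=s(n^2+1)$.
\end{enumerate}
\end{theorem}

The tuning conditions in (ii) can be met whenever $\log d=o(n)$. The implication from (iii) to (ii) says that the criterion \eqref{eq:score} is universal. If any one-covariate criterion learns $f$ uniformly over designs, then so does LinCDE.

\subsection{Models without Blind Designs}\label{sec:latin}

Suppose that $f(y\mid x)=p(y\mid\theta(x_S))$ for a continuous map $\theta$. The family $p$ has \emph{identifiable mixtures} if distinct compactly supported laws of $\theta$ give distinct mixtures \citep{teicher}. Two examples are the following.
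\begin{itemize}
\item Regression with independent noise, $\theta(x_S)+\xi$, or an increasing transformation of it. The characteristic function of $\xi$ is nonzero near the origin, and that of the mixing law is entire.
\item One-parameter exponential families with a positive carrier and a continuous, nonconstant sufficient statistic, by uniqueness of Laplace transforms.
\end{itemize}
Call a closed box $R\subseteq[0,1]^s$ \emph{Latin} for $\theta$ if $\theta$ is not constant on $R$ and $\theta(R\cap\{x_j=t\})=\theta(R)$ for every nonempty slice $R\cap\{x_j=t\}$. As in a Latin square, every row and column contains every value. For instance, $[0,1]^2$ is Latin for $\sin2\pi(x_1+x_2)$.

\begin{theorem}\label{thm:latin}
\begin{enumerate}
\item[(a)] If $p$ has identifiable mixtures and $\theta$ has no Latin box, then no design is blind for $f$.
\item[(b)] There is no Latin box for $\theta(x)=\sum_{J}\prod_{j\in J}\theta_j(x_j)$, where the sets $J$ are disjoint and the $\theta_j$ are arbitrary continuous real functions.
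\item[(c)] Let $\theta_0:[0,1]^s\to\RR$ be any Lipschitz function. For Lebesgue-almost every array $(c_{jl})$, there is no Latin box for
\[
\theta(x)=\theta_0(x)+\sum_{j=1}^s\sum_{l=1}^{2s-1}c_{jl}x_j^l .
\]
\end{enumerate}
\end{theorem}

Part (b) covers additive models and product interactions of every order, with no main effects required. Part (c) says that the functions without Latin boxes are prevalent among Lipschitz functions, in the sense of \citet{hunt}. The perturbation is a polynomial, so the same holds within $C^r$ for every $r\ge1$. By Theorem~\ref{thm:main}, the LinCDE tree is consistent for all of these models under every design in $\calD(K,d)$.

\subsection{Finitely Many Sufficient Statistics}\label{sec:finite}

The growth of $k$ in Theorem~\ref{thm:main} is essential. With a fixed basis, failure cannot be removed by perturbing the model.

\begin{proposition}\label{prop:finite}
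Fix $s\ge3$ and $k$, and let $\mu_0(x)=\big(\sqrt2\cos2\pi l(x_1+\dots+x_s)\big)_{l\le k}$. There is an $\varepsilon>0$ with the following property. Suppose that
\[
\EE[z(Y)\mid X=x]=\bar\mu+a\,\mu(x),\qquad \sup_x|\mu(x)-\mu_0(x)|<\varepsilon,
\]
for some $\bar\mu\in\RR^k$ and $a\ne0$. Then there is a full design, with density in $[1/2,2]$, under which $\EE[z(Y)\mid X_j]=\bar\mu$ for every $j$. Its density is $C^1$ if $f$ is. If $\tau/L\to\infty$, then under this design the tree makes no split with probability tending to one, and is inconsistent. The hypothesis holds on a nonempty set of conditional densities that is open in the sup norm.
\end{proposition}

When $k=1$ and $z(y)=y$, the score \eqref{eq:score} ranks the splits of a node as CART does. Thus, in regression, threshold-stopped mean splitting is defeated by some design on an open set of regression functions. Distributional splitting succeeds for almost every Lipschitz function in that same set.

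\section{Convergence Rates}\label{sec:rates}

We first treat densities that respond to every relevant covariate at every point, and then polynomial interactions.

\subsection{Regular Conditional Densities}

Call $f$ \emph{regular} if it is $C^1$ on $[0,1]^{s+1}$, has no blind design, and $\partial_{x_j}f(\cdot\mid x)$ is not the zero function for any $x$ and any $j\in S$.

\begin{proposition}\label{prop:dense}
The regular densities contain a set that is open and dense, in the $C^1$ norm, among the $C^1$ conditional densities.
\end{proposition}

For the optimal rate we limit how far one covariate can stand in for others. A full design in $\calD(K,d)$ has \emph{summable dependence} if there are numbers $\iota_j\ge0$ with $\sum_{j\le d}\iota_j\le K$ such that the following holds. For every box $A$ of positive probability and every $j$, the law of $X_{S\setminus\{j\}}$ given $X\in A$ and $X_j=t$ is $\iota_j$-Lipschitz in $t$, in total variation.

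For example, let the covariates form a Markov chain whose initial and transition densities are uniformly Lipschitz and bounded between positive constants. Given $X\in A$ and $X_j=t$, the covariates on either side of $j$ are again Markov chains. The first step is Lipschitz in $t$, and each later step contracts total variation by a fixed factor. So $\iota_j$ decays geometrically in the distance from $j$ to $S$, and $K$ can be chosen independently of $d$.

\begin{theorem}[Rates]\label{thm:rate}
Let $f$ be regular and fix $K$. There are constants $k_0,\gamma,c,C>0$ such that the following holds for $k\ge k_0$ and $L\le c$. Put $b=L^{1/(s+3)}$, $\tau=b^{s+2}$ and $B=\lceil1/b\rceil$.
\begin{enumerate}
\item[(a)] For every full design in $\calD(K,d)$, $\calL(\hat f)\le CL^\gamma$ with probability at least $1-2/n$.
\item[(b)] If the design also has summable dependence, then with probability at least $1-1/n$,
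\[
\sup_{x,y}\big|\hat f(y\mid x)-f(y\mid x)\big|\le C\Big(\frac{\log(nd)}{n}\Big)^{1/(s+3)} .
\]
Moreover, every relevant side of every leaf has length in $[cb,Cb]$, and the tree uses at most $C$ nuisance covariates.
\item[(c)] The same constants work for all conditional densities in a $C^1$ neighborhood of $f$. Over any such neighborhood, the minimax sup-norm risk is at least a constant times $(\log n/n)^{1/(s+3)}$, even when $S$ is known and the design is uniform.
\end{enumerate}
\end{theorem}

Under the assumptions of (b), greedy search therefore finds a partition as good as a regular grid on the unknown relevant covariates. When $d$ is polynomial in $n$, no estimator has a better rate.

\subsection{Polynomial Interactions}\label{sec:poly}

A regression function such as $(x_1-\frac12)(x_2-\frac12)$ does not give a regular density. Under a uniform design we can still determine the rate, uniformly over all polynomials of a given degree.

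Let $Y=m(X_S)+\xi$, where $\xi$ is independent of $X$ and has a fixed continuous density supported in $[1/4,3/4]$. Let $\mathcal P$ be the set of polynomials $m$ of degree at most $D\ge1$ in each variable with $|m|\le1/4$ on $[0,1]^s$. Let $\hat m$ be the leaf average of $Y$ minus $\EE\xi$.

\begin{theorem}\label{thm:poly}
Let $s\ge2$, let $X$ be uniform on $[0,1]^d$, and suppose that $V_k$ contains $y$ and $y^2$. There are constants $c,C>0$, depending only on $s,D,\lambda$ and the noise density, such that for $CL\le\tau\le1/2$:
\begin{enumerate}
\item[(a)] For every $m\in\mathcal P$, with probability at least $1-1/n$, no nuisance covariate is used and
\[
\|\hat m-m\|_2^2\le
\begin{cases}C\tau^{1/2}\log(1/\tau),&s=2,\\ C\tau^{1/s},&s\ge3.\end{cases}
\]
\item[(b)] For some $m\in\mathcal P$, $\|\hat m-m\|_2^2\ge c\tau^{1/s}$ with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

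Taking $\tau$ proportional to $L$ gives the rate $(\log(nd)/n)^{1/s}$, whatever the degree. For $s\ge3$ the exponent is smaller than the exponent $2/(s+2)$ of a regular grid on $S$. A pure interaction of size $a$ changes the variance in a slice by order $a^2$, so its split scores are of order $a^4$. Main effects can fragment the sample before such a split is chosen.

\section{Discussion}\label{sec:discussion}

We have shown that the LinCDE tree is uniformly consistent over $\calD(K,d)$, for all $K$, whenever any marginal greedy tree is. This gives a reason to split on distributions even when only the conditional mean is of interest.

The results have limitations. The sparsity $s$ is fixed, and the tuning in Theorem~\ref{thm:rate} uses its value. The constants come from compactness arguments and can be very large for models close to having a blind design. Finally, the results concern single trees. In LinCDE boosting, earlier trees can absorb the marginal signal of an interaction without fitting the interaction itself. We do not know whether an analogue of Theorem~\ref{thm:main} holds there.

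\appendix

\section{Empirical and Population Splits}

Constants $c,C>0$ may change from line to line. They never depend on $n,d,k,\tau,B$, or on the design within the class considered. We write $\osc$ for the maximum minus the minimum.

For $h\in H^3[0,1]$, put $\|h\|^2=\int(h-\int h)^2+\int(h''')^2$. By the Sobolev inequality, $\|h'\|_\infty+\|h''\|_\infty\le C\|h\|$. For a signed measure $\nu$ of total mass zero, put
\[
\|\nu\|_k=\sup\Big\{\int h\,d\nu:\ h\in V_k,\ \|h\|\le1\Big\}.
\]
This is a Hilbert seminorm that is nondecreasing in $k$. Integration by parts gives $\|\nu\|_k\le C\sup_y|\nu[0,y]|$.

Write $f_x=f(\cdot\mid x)$, and let $f_A$ be the density of $Y$ given $X\in A$. Define
\[
\Gamma(A,\sigma)=\frac{P(A_1)P(A_2)}{P(A)}\|f_{A_1}-f_{A_2}\|_k^2,\qquad
G(A)=\sup_\sigma\frac{\Gamma(A,\sigma)}{P(A)},
\]
with $\Gamma=0$ if a child has probability zero. Also define
\[
W(A)=\EE\big[\|f_X-f_A\|_k^2\,\one\{X\in A\}\big],\qquad H(A)=\EE\big[\|f_X-f_A\|_{L^1}\mid X\in A\big].
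\]
The analysis of variance identity reads
\begin{equation}\label{eq:anova}
W(A)=W(A_1)+W(A_2)+\Gamma(A,\sigma).
\end{equation}

We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{bbl} in the following form. Let $P_n$ be the empirical measure. If a class of sets has shatter coefficient $\mathcal S$ on $2n$ points, then with probability at least $1-1/n$ every set $E$ in the class satisfies
\begin{equation}\label{eq:vc}
\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le2\sqrt{\log(8n\mathcal S)/n}.
\end{equation}

\begin{lemma}\label{lem:greedy}
There are $c_0\in(0,1)$ and $C_0$, depending only on $\lambda$ and $\sup f$, with the following property. If $r\ge1$ and $\tau\ge C_0rL$, then on an event of probability at least $1-1/n$, every node $A$ that constrains fewer than $r$ coordinates satisfies:
\begin{enumerate}
\item[(a)] if $A$ is split by $\sigma$, then $\Gamma(A,\sigma)\ge c_0\max\{\tau,\,P(A)G(A)\}$;
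\item[(b)] if $A$ is a leaf, then $P(A)G(A)\le C_0\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the sets $A\times I$, where $I$ is an interval and the box $A$ constrains at most $r$ coordinates. Their shatter coefficient is at most $d^r(2n+1)^{2r+2}$. So on the event \eqref{eq:vc}, with $\epsilon=CrL$,
\begin{equation}\label{eq:dev}
\big|\sqrt{P_n(A\times I)}-\sqrt{P(A\times I)}\big|\le\sqrt\epsilon .
\end{equation}
If $P(A)\ge4\epsilon$, it follows that $P_n(A)/P(A)\in[1/4,9/4]$ and
\begin{equation}\label{eq:ks}
\sup_y\big|P_n(Y\le y\mid A)-P(Y\le y\mid A)\big|\le C\sqrt{\epsilon/P(A)}.
\end{equation}

\textit{The fitted density.} A node has $P_n(A)\ge\tau$. By taking $C_0$ large, we can therefore make the right side of \eqref{eq:ks} as small as we wish. For $h\in V_k$, let $q$ be its quadratic Taylor polynomial at $0$, and let $J^2=\int(h''')^2$. Then $|h-q|\le J$. Add a constant to $h$ so that $\max_{[0,1]} q=0$, and put $a=\osc q$.

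By the Remez inequality, $q\le-ca$ outside a set of Lebesgue measure $1/(2\sup f)$. Hence $\int qf_A\le-ca$. Since $|q'|\le Ca$, \eqref{eq:ks} shows that the node average of $q$ is also at most $-ca$. The derivative bound also gives $\int e^q\ge c/(1+a)$. The fitting objective at $h$ is thus at most
\[
-ca+\log\big(C(1+a)\big)+2J-\lambda J^2,
\]
while it is zero at $h=0$. So the maximizer exists and has $a,J\le C$, and the fitted density lies in $[1/C,C]$. Consequently $\beta^\top(\nabla^2\psi(\hat\beta_A)+2\lambda\Omega)\beta$ is within constant factors of $\|z^\top\beta\|^2$ for all $\beta$. Passing to dual norms, $\Delta$ is within constant factors of $\Gamma_n$, the version of $\Gamma$ computed from $P_n$.

\textit{The scores.} For a split, let $u$ be the smaller of $P(A_1)$ and $P(A_2)$. The weight in $\Gamma$ lies in $[u/2,u]$. If $u<4\epsilon$, then $\Gamma$ and $\Gamma_n$ are both at most $C\epsilon$. Otherwise the empirical weight is comparable to $u$, and \eqref{eq:ks} applies to both children. In either case,
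\[
\Delta\le C(\Gamma+\epsilon),\qquad \Gamma\le C(\Delta+\epsilon).
\]
A split that is made has $\Delta\ge\tau$, so it has $\Gamma\ge c\Delta\ge c\tau$ when $C_0$ is large. Conversely, suppose that $\Gamma(A,\sigma')>C_0\tau$. Since $\Gamma\le Cu$, the split $\sigma'$ is admissible, and $\Delta(A,\sigma')\ge c\,\Gamma(A,\sigma')\ge\tau$. Hence $A$ is split, by a split whose score is at least $c\,\Gamma(A,\sigma')$. Both assertions follow.
\end{proof}

The next bound follows the approach of \citet{lugosi}. Let $\omega$ be the modulus of continuity of $f$ in $y$.

\begin{lemma}\label{lem:leaf}
For each $N\ge1$, with probability at least $1-1/n$, if the tree has at most $N$ leaves then
\[
\calL(\hat f)\le\sum_{\text{leaves }A}P(A)H(A)+\omega(1/B)+C\sqrt{N(B+\log(nd))/n}.
\]
\end{lemma}

\begin{proof}
The first two terms bound the cost of replacing $f_x$ by $f_A$, and then $f_A$ by its bin averages. The remaining error is
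\[
\sum_{A,I}P(A)\Big|\frac{P_n(A\times I)}{P_n(A)}-\frac{P(A\times I)}{P(A)}\Big|
\le2\sum_{A,I}|(P_n-P)(A\times I)|\le4\sup_E|(P_n-P)(E)|.
\]
Here $I$ runs over the bins, and $E$ over all unions of sets $A\times I$ from a tree with at most $N$ leaves. This class has shatter coefficient at most $(4d(2n+1))^N2^{NB}$. Apply \eqref{eq:vc}.
\end{proof}

Let $\delta(A)$ be the length of the longest side of $A$ among the coordinates in $S$.

\begin{lemma}\label{lem:compact}
Fix $K$. The following hold uniformly in $d$, in the design in $\calD(K,d)$, and in the box $A$ with $P(A)>0$.
\begin{enumerate}
\item[(a)] If no design is blind for $f$, then for each $\varepsilon>0$ there are $k_0$ and $\eta>0$ such that $k\ge k_0$ and $H(A)\ge\varepsilon$ imply $G(A)\ge\eta$.
\item[(b)] If $f$ is regular, there are $k_0$ and $c>0$ such that $G(A)\ge c\,\delta(A)^2$ for $k\ge k_0$ and full designs. This bound holds throughout a $C^1$ neighborhood of $f$.
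\end{enumerate}
\end{lemma}

\begin{proof}
In a design, the density of $U_j$ given any subset of the other coordinates is an average of full conditional densities, so it lies in $[1/K,K]$. Hence the density of $U_S$ given the rest lies in $[K^{-s},K^s]$. Given $X\in A$, we can therefore write $X_j=a_j+\ell_jU_j$ for $j\in S$, with new $a,\ell$ and a new $U$ whose density $w$ on $[0,1]^s$ lies in $[K^{-2s},K^{2s}]$. When $\ell_j=0$, we take $U_j$ to be uniform and independent of the rest. Put
\[
g_k(a,\ell,w)=\max_{j\in S}\sup_t\big\|\Cov(\one\{U_j\le t\},f_X)\big\|_k .
\]
If $\ell_j>0$, this covariance equals $p(1-p)(f_{A_1}-f_{A_2})$ for a split with conditional probabilities $p$ and $1-p$. If $\ell_j=0$, it vanishes. So $G(A)\ge g_k^2$.

The set of all triples $(a,\ell,w)$ with these bounds on $w$ is sequentially compact, with the weak-$*$ topology on $w$. Since $f$ is uniformly continuous, $H$ is continuous on this set. So is $\Cov(\one\{U_j\le t\},\mu_h(X))$ for fixed $j,t,h$, where $\mu_h(x)=\int hf_x$.

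(a) If the claim fails, there is a convergent sequence of triples with $H\ge\varepsilon$, $k\to\infty$ and $g_k\to0$. In the limit, $\Cov(\one\{U_j\le t\},h(Y))=0$ for all $j$, $t$ and $h\in\bigcup_kV_k$. By density, $Y$ is independent of each $U_j$, hence of each $X_j$. But $H\ge\varepsilon$, so $Y$ is not independent of $X$. The limit belongs to $\calD(K^{4s},s)$ and is blind, a contradiction.

(b) Suppose that $g_k/\delta\to0$ and $k\to\infty$ along a convergent sequence of triples, where $\delta=\max_j\ell_j$. If $\delta$ has a positive limit, then $f_x$ is not constant on the limiting box, because its partial derivatives do not vanish. The limit is then blind, as in (a).

If $\delta\to0$, pass to a subsequence with $a\to x^0$ and $\ell/\delta\to v\ne0$. Expanding $\mu_h$ to first order gives, under the limiting density $w$,
\[
\Cov(\one\{U_j\le t\},Z_h)=0\quad\text{for all }j,t,\qquad Z_h=\sum_lv_l\,\partial_l\mu_h(x^0)\,U_l .
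\]
Integrating over $t$ gives $\Cov(U_j,Z_h)=0$ for all $j$, so $\Var Z_h=0$. As $w$ is positive, $v_l\partial_l\mu_h(x^0)=0$ for all $l$ and $h$. Thus $\partial_lf(\cdot\mid x^0)=0$ for some $l$, contradicting regularity.

Hence $g_k\ge c\delta$ for $k\ge k_0$. Replacing $f$ by $\tilde f$ changes $g_k$ by at most $C\|f-\tilde f\|_{C^1}\delta$, which proves the last assertion.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{(i) implies (ii).} Fix $\varepsilon>0$, take $\eta$ from Lemma~\ref{lem:compact}(a), and fix an integer $T\ge1$. For large $n$, Lemma~\ref{lem:greedy} applies with $r=T$. Follow each path from the root until the first node $A$ that has $H(A)<\varepsilon$, or $P(A)\le C_0\tau/\eta$, or depth $T$. By the two lemmas, every earlier node $A'$ on the path is split, with $\Gamma\ge c_0\eta P(A')$. The stopping nodes therefore form a partition with at most $2^T$ cells.

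Let $q$ be the total probability of the stopping nodes at depth $T$. Summing \eqref{eq:anova} gives $c_0\eta Tq\le W([0,1]^d)\le C$. Since $H\le2$, the stopping nodes satisfy
\[
\sum_AP(A)H(A)\le\varepsilon+\frac{C}{\eta T}+\frac{2^{T+1}C_0\tau}{\eta}.
\]
For any box $A'$ and any integrable function $g$, the triangle and Jensen inequalities give
\begin{equation}\label{eq:two}
H(A')\le2\,\EE\big[\|f_X-g\|_{L^1}\mid X\in A'\big].
\end{equation}
So refining the partition to the leaves at most doubles the sum. There are at most $1/\tau$ leaves, and $\calL\le2$ always. Lemma~\ref{lem:leaf} now gives
\[
\limsup_{n\to\infty}\ \sup_{\calD(K,d)}\EE\calL(\hat f)\le2\varepsilon+\frac{C}{\eta T}.
\]
Let $T\to\infty$ and then $\varepsilon\to0$.

\textit{(ii) implies (iii).} With random tie-breaking, the LinCDE tree is a marginal greedy tree.

\textit{(iii) implies (i).} Suppose that a design in $\calD(K,s)$ is blind. For each $j\in S$, add $n^2$ nuisance covariates with the marginal law of $X_j$, independent of each other and of everything else. The result belongs to $\calD(K,s(n^2+1))$.

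Let $\mathcal T$ be the unpruned tree. For $j\in S$, let $\mathcal T_j$ be the unpruned tree grown by the same rule from the nuisance covariates and $X_j$ only. Suppose that $\mathcal T$ uses a relevant covariate. Take a highest node where it does, and let $j$ be the covariate used there. All splits above that node also win in $\mathcal T_j$, so $\mathcal T_j$ uses $j$.

Because $X_j$ is independent of $Y$, it is exchangeable with its $n^2$ copies in the data seen by $\mathcal T_j$. This tree makes fewer than $n$ splits, so it uses $j$ with probability at most $1/n$. Hence, with probability at least $1-s/n$, the estimate $\hat f(\cdot\mid x)$ depends only on the nuisance coordinates of $x$. These are independent of $X_S$, so \eqref{eq:two} gives $\calL(\hat f)\ge H([0,1]^s)/2$. This is a positive constant, and (iii) fails. \qed

\subsection{Proof of Theorem~\ref{thm:latin}}

(a) Suppose that a design with support $R$ is blind. Then $\theta$ is not constant on $R$. Let $I$ be a closed subinterval of positive length of the $j$th side of $R$. The law of $Y$ given $X_j\in I$ equals the law of $Y$. By identifiability, the same is true of $\theta(X)$. Comparing supports gives $\theta(R\cap\{x_j\in I\})=\theta(R)$. Shrinking $I$ to a point $t$ and using compactness gives $\theta(R\cap\{x_j=t\})=\theta(R)$. For a side of length zero this equality is trivial. So $R$ is Latin.

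(b) Suppose that every slice of $R$ has the same maximum and minimum as $R$. The products involve disjoint sets of coordinates, so the same is true of each product separately. Therefore $|\theta_j(t)|\prod_{i\in J\setminus\{j\}}\max|\theta_i|$ does not depend on $t$, for each $j\in J$, where the maxima are over the sides of $R$. Either the product vanishes on $R$, or each $|\theta_j|$ is a nonzero constant on its side. In the second case each $\theta_j$ is constant there, by continuity. So $\theta$ is constant on $R$, and $R$ is not Latin.

(c) Write $p_j(t)=\sum_lc_{jl}t^l$ and $N=2s-1$. For a box $R'$ in the coordinates other than $j$, put
\[
\Phi_j(t;R')=\max_{x_j=t,\ x_{-j}\in R'}\Big(\theta_0(x)+\sum_{i\ne j}p_i(x_i)\Big).
\]
This function does not involve $p_j$, and it is Lipschitz in the $2s-2$ endpoints that define $R'$.

A Latin box has a side $j$ of positive length, and the slice maximum $p_j(t)+\Phi_j(t;R')$ is constant on that side. So there are distinct rationals $t_0,\dots,t_N$ with
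\begin{equation}\label{eq:latin}
\big(p_j(t_l)-p_j(t_0)\big)_{l=1}^N=\big(\Phi_j(t_0;R')-\Phi_j(t_l;R')\big)_{l=1}^N .
\end{equation}
Fix $j$ and the rationals. The set of arrays for which \eqref{eq:latin} holds for some $R'$ is closed, by compactness. Now fix $p_i$ for $i\ne j$. As $R'$ varies, the right side ranges over a Lipschitz image of a subset of $\RR^{2s-2}$, which is a null set in $\RR^N$. The left side is an invertible linear function of the coefficients of $p_j$. By Fubini's theorem, the closed set is null. There are only countably many choices of $j$ and the rationals. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Consider the Hilbert space of tuples $h=(h_1,\dots,h_s)$ with $h_j\in L^2([0,1];\RR^k)$ and $\int h_j=0$ for $j\ge2$, normed by $\|h\|_2^2=\sum_j\int|h_j|^2$. Put $T_\mu h(x)=\mu(x)^\top\sum_jh_j(x_j)$.

Integrating over any single coordinate gives $\int\mu_0=0$ and $\int\mu_0\mu_0^\top=I$. Since $s\ge3$, such a coordinate is available in every term of $\int(T_{\mu_0}h)^2$. Hence $T_{\mu_0}$ is an isometry into $L^2([0,1]^s)$, and its range is orthogonal to the constants. Also $\|T_\mu-T_{\mu_0}\|\le\varepsilon$, so for $\varepsilon\le1/2$ the range of $T_\mu$ is closed.

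Let $T_\mu h$ be the orthogonal projection of the constant $1$ onto this range. Then
\[
\tfrac14\|h\|_2^2\le\|T_\mu h\|_2^2=\langle1,T_\mu h\rangle\le\varepsilon\|h\|_2,
\]
so $\|h\|_2\le4\varepsilon$. Put $w=1-T_\mu h$. The range contains $\mu^\top g(x_j)$ for every $j$ and every $g\in L^2$, because the mean of $g$ can be moved to the first component. Therefore $\int w\mu\,dx_{-j}=0$ for every $j$. Explicitly,
\[
\Big(\int\mu\mu^\top dx_{-j}\Big)h_j(x_j)=\int\mu\,dx_{-j}-\sum_{i\ne j}\int\mu\mu^\top h_i(x_i)\,dx_{-j}.
\]
The matrix on the left is $I+O(\varepsilon)$ and the right side is $O(\varepsilon)$, uniformly in $x_j$. Thus $\sup|h_j|\le C\varepsilon$, and $h_j$ is $C^1$ if $\mu$ is. For small $\varepsilon$, the function $w/\int w$ is a density with values in $[1/2,2]$. Give $X_S$ this density, and let the other covariates be independent and uniform.

Then $\EE[z(Y)\mid X_j]=\bar\mu$ for every $j$, so $\Gamma=0$ for every split of the root. By Lemma~\ref{lem:greedy}(a), no split is made with probability at least $1-1/n$ for large $n$. Since $\mu$ is not constant, \eqref{eq:two} bounds the loss away from zero.

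The hypothesis is clearly open. To see that it can hold, choose $\tilde z\in V_k^k$ with $\int\tilde z=0$ and $\int z\tilde z^\top=I$. For small $a$, take $f(y\mid x)=1+a\,\tilde z(y)^\top\mu_0(x)$. \qed

\subsection{Proof of Proposition~\ref{prop:dense}}

Let $\mathcal O$ be the set of $C^1$ conditional densities for which there are continuous $h_1,\dots,h_s$ with
\[
\max_j\sup_x\sum_l\big|\partial_l\mu_{h_j}(x)-\one\{l=j\}\big|<\tfrac12,\qquad \mu_h(x)=\int hf_x .
\]
This set is open, and its members have nonvanishing partial derivatives. Consider a design whose support has longest side $j$, of length $\ell>0$. For any two points on opposite faces in direction $j$, the value of $\mu_{h_j}$ on the upper face exceeds that on the lower face by at least $\ell/2$. By continuity, $\EE[h_j(Y)\mid X_j]$ is not constant. So no design is blind, and every member of $\mathcal O$ is regular.

For density, mix a given $f$ with a small multiple of the uniform density to make it positive. Approximate the result in $C^1$ by a polynomial $q$, and replace $q$ by $q+1-\int q\,dy$. Let $N$ be the degree of $q$ in $y$, and let $e_i$ be the orthonormal Legendre polynomials on $[0,1]$. For small $a>0$,
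\[
q(y\mid x)+a\sum_jx_j\,e_{N+j}(y)
\]
is a conditional density close to $f$. With $h_j=e_{N+j}/a$ it has $\mu_{h_j}(x)=x_j$, so it lies in $\mathcal O$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

By Lemma~\ref{lem:compact}(b), \eqref{eq:anova} and the Lipschitz continuity of $f$,
\begin{equation}\label{eq:sid}
cP(A)\delta(A)^2\le P(A)G(A)\le W(A)\le CP(A)\delta(A)^2 .
\end{equation}
Suppose that a node covered by Lemma~\ref{lem:greedy} is split with conditional probabilities $p$ and $1-p$. Then $p(1-p)\|f_{A_1}-f_{A_2}\|_k^2\ge c\,\delta(A)^2$, while $\|f_{A_1}-f_{A_2}\|_k\le C\delta(A)$. Hence
\begin{equation}\label{eq:balance}
\min(p,1-p)\ge c,\qquad \|f_{A_1}-f_{A_2}\|_k\ge c\,\delta(A).
\end{equation}
These constants do not depend on the value of $r$ in the lemma.

(a) Take $r=\lceil C_1\log(1/\tau)\rceil$ with $C_1$ large. The lemma applies for small $L$, since $\tau/L=1/b$. By \eqref{eq:balance}, a node at depth $r-1$ has probability at most $(1-c)^{r-1}$. This is too small for a split with $\Gamma\ge c_0\tau$. So every node is covered by the lemma.

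By \eqref{eq:anova} and \eqref{eq:sid}, each split multiplies $W$ by at most $1-c$. Let $T=\lfloor\frac12\log_2(1/\tau)\rfloor$. The nodes at depth $T$ have total $W$ at most $C(1-c)^T$. There are at most $2^T$ leaves of smaller depth, and each has $W\le C\tau$. As $\delta$ does not increase along a path, for some $\gamma'\in(0,1/2]$ we get
\[
\sum_{\text{leaves }A}P(A)\delta(A)^2\le C\big((1-c)^T+2^T\tau\big)\le C\tau^{\gamma'} .
\]
Every split at depth $T$ or more lowers $W$ by at least $c_0\tau$. So the number of leaves is at most $N=C\tau^{\gamma'-1}$. Finally, $H(A)\le C\delta(A)$ and $B+\log(nd)\le Cn\tau$. Lemma~\ref{lem:leaf} gives $\calL(\hat f)\le C(\tau^{\gamma'/2}+b)$, which proves (a).

(b) Let $\ell_j$ be the length of side $j$ of $A$. For a split on $j$, both $f_{A_1}$ and $f_{A_2}$ are averages over $t$ of the law of $Y$ given $X\in A$ and $X_j=t$. Summable dependence therefore gives
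\[
\|f_{A_1}-f_{A_2}\|_k\le C\ell_j\big(\one\{j\in S\}+\iota_j\delta(A)\big).
\]
Compare this with \eqref{eq:balance}. A chosen split on $j\in S$ has $\ell_j\ge c\,\delta(A)$. A chosen split on $j\notin S$ has $\iota_j\ell_j\ge c_1$, for a constant $c_1>0$.

The set $J=\{j\notin S:\iota_j\ge c_1\}$ has at most $K/c_1$ elements. Apply Lemma~\ref{lem:greedy} with $r=s+|J|+1$. By induction from the root, all splits use coordinates in $S\cup J$, so all nodes are covered.

The density of $X_j$ given $X\in A$ is at most $K^2/\ell_j$. By \eqref{eq:balance}, each child therefore keeps a fixed fraction of the side that is cut. Considering the last cut of each side, we see that every nuisance side of a node is at least $c$, and every relevant side is at least $c$ times the value of $\delta$ at its parent. Thus $P(A)$ is within constant factors of $\delta(A)^s$ for every node.

By Lemma~\ref{lem:greedy} and \eqref{eq:sid}, a leaf has $\delta^{s+2}\le C\tau$, and a node that is split has $\delta^{s+2}\ge c\tau$. For small $L$ the root is thus not a leaf. All relevant sides of a leaf lie in $[cb,Cb]$, and its probability is at least $cb^s$.

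For a leaf $A$ and a bin $I$, we have $P(A\times I)\le CP(A)/B$. So \eqref{eq:dev} gives
\[
B\Big|\frac{P_n(A\times I)}{P_n(A)}-\frac{P(A\times I)}{P(A)}\Big|
\le C\Big(\sqrt{\frac{BL}{P(A)}}+\frac{BL}{P(A)}\Big)\le Cb .
\]
On $A\times I$, the density $f$ differs from $BP(A\times I)/P(A)$ by at most $C(\delta(A)+1/B)\le Cb$. This proves (b).

(c) The proofs above use only a bound on $\|f\|_{C^1}$ and Lemma~\ref{lem:compact}(b). Both hold uniformly near $f$.

The lower bound is standard. Choose a strictly positive conditional density $f_1$ in the interior of the neighborhood. Let $\phi\ne0$ be smooth and supported in $(0,1)^{s+1}$, with $\int\phi(x,y)\,dy=0$. Put $u=(\log n/n)^{1/(s+3)}$. Let $x^i$ run over a grid of mesh $u$ with $\lfloor1/u\rfloor^s$ points, and consider
\[
f_1(y\mid x)+a\,u\,\phi\big((x-x^i)/u,\ y/u\big).
\]
For a small constant $a$, these are conditional densities in the neighborhood. They are $cau$ apart in sup norm. For the whole sample, their Kullback--Leibler divergence from $f_1$ is at most $Cna^2u^{s+3}=Ca^2\log n$. The logarithm of their number is at least $c\log n$. Fano's inequality \citep[Chapter~2]{tsybakov} gives the claim. \qed

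\subsection{Proof of Theorem~\ref{thm:poly}}

Work on the event of Lemma~\ref{lem:greedy} with $r=s+1$. In a box that constrains only $S$, every nuisance split has $\Gamma=0$. By induction, no nuisance split is made, and all nodes are covered by the lemma.

For a node $A$ with sides $\ell_j$, let $\rho=\rho(A)\le1/2$ be the oscillation of $m$ on $A$. Let $g$ be $m$ minus its average $m_A$ over $A$, rescaled to the unit cube, and let $U$ be uniform on that cube. We repeatedly use the equivalence of norms on polynomials of bounded degree. In particular,
\[
\rho_j:=\sup|\partial_jg|\le C\min(\ell_j,\rho).
\]

\textit{Step 1: a lower bound on the gain.} Put
\[
\alpha_1=\max_j\osc_t\EE[g\mid U_j=t],\qquad \alpha_2=\max_j\osc_t\EE[g^2\mid U_j=t].
\]
These conditional expectations are polynomials of bounded degree. The test functions $y$ and $(y-m_A-\EE\xi)^2$ therefore give $G(A)\ge c(\alpha_1^2+\alpha_2^2)$.

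If $g$ has degree $l\ge1$ in $u_j$, with leading coefficient $g_l(u_{-j})$, then the coefficient of $t^{2l}$ in $\EE[g^2\mid U_j=t]$ is $\EE g_l^2>0$. So $\alpha_2=0$ only if $g=0$. By compactness and homogeneity, $\alpha_2\ge c\rho^2$, and
\begin{equation}\label{eq:gain}
G(A)\ge c(\alpha_1^2+\rho^4).
\end{equation}

The quantity $\alpha_1+\max_{i\ne j}\sup|\partial_i\partial_jg|$ is a norm on polynomials with mean zero, so it is at least $2\eta\rho$ for some $\eta>0$. Call $A$ \emph{hidden} if $\alpha_1<\eta\rho$. For each hidden node, fix a pair $i\ne j$ with $\sup|\partial_i\partial_jg|\ge\eta\rho$, and put $v(A)=\ell_i\ell_j$. Let $v(x)$ be the minimum of $v(A)$ over the hidden nodes that contain $x$, or $1$ if there are none.

\textit{Step 2: small hidden nodes are rare.} We claim that, for $X$ uniform and the tree held fixed,
\begin{equation}\label{eq:rare}
P\big(v(X)\le t\big)\le C\sqrt t,\qquad 0<t<1 .
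\end{equation}
Let $A$ be hidden with $v(A)\le t$, and order its pair so that $\ell_j\le\sqrt t$. Put $q=\partial_im$. On $A$, we have $|q|\le C\rho/\ell_i$ and $\sup|\partial_jq|\ge\eta\rho/(\ell_i\ell_j)$. In absolute value, a polynomial of bounded degree exceeds half its supremum on a fixed fraction of any box. So a fixed fraction of $A$ lies in
\[
E_{ij}=\big\{x:\ |\partial_jq(x)|>c|q(x)|/\sqrt t\big\}.
\]
On a line in direction $j$ where $q$ is not identically zero, $\partial_jq/q=\sum_\zeta(x_j-\zeta)^{-1}$, a sum over at most $D$ complex roots. Points of $E_{ij}$ on this line are within $C\sqrt t$ of a root. The other lines do not meet $E_{ij}$. Hence $P(E_{ij})\le C\sqrt t$. The maximal hidden nodes with $v(A)\le t$ are disjoint, and \eqref{eq:rare} follows by summing over the pairs.

\textit{Step 3: the chosen splits.} Suppose that $A$ is split on $j$, and that the smaller child gets a fraction $p$. We claim that
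\begin{equation}\label{eq:cut}
G(A)\le Cp^2\rho_j^2 .
\end{equation}
By symmetry, assume that the smaller child is on the left. Let $\nu(t)$ be the law of $Y$ given $X\in A$ and $U_j=t$. It is $C\rho_j$-Lipschitz in $\|\cdot\|_k$. For a split at $t$, the difference between the children is
\[
F(t)=\int_0^1\big[\nu(tu)-\nu(t+(1-t)u)\big]du .
\]
So $F$ is $C\rho_j$-Lipschitz, and $\|F\|_k\le C\rho_j$. Lemma~\ref{lem:greedy}(a) gives $c_0G(A)\le p\|F(p)\|_k^2$.

Put $M=8/c_0$. If $Mp>1/2$, then \eqref{eq:cut} is immediate. Otherwise the split at $Mp$ shows that $G(A)\ge\frac12Mp\|F(Mp)\|_k^2$, so $\|F(Mp)\|_k\le\frac12\|F(p)\|_k$. The Lipschitz bound then gives $\|F(p)\|_k\le Cp\rho_j$, which proves \eqref{eq:cut}.

Combining \eqref{eq:gain} and \eqref{eq:cut},
\begin{equation}\label{eq:sides}
p\ell_j\ge c\rho\ \text{ if $A$ is not hidden};\qquad
p\ell_j\ge c\rho^2\ \text{ and }\ p\ge c\rho\ \text{ if $A$ is hidden}.
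\end{equation}

\textit{Step 4: the leaves.} Let $A$ be the leaf that contains $x$, and suppose first that it is not the root. Let $\rho_+$ be the oscillation on its parent. Every strict ancestor has oscillation at least $\rho_+$, so \eqref{eq:sides} shows that every side of $A$ is at least $c\rho_+^2$. We claim that
\begin{equation}\label{eq:vol}
P(A)\ge c\,v(x)\rho_+^{2s-2}.
\end{equation}
If no strict ancestor is hidden, all sides are at least $c\rho_+$, and \eqref{eq:vol} follows because $s\ge2$. Otherwise, let $A'$ be the lowest hidden strict ancestor, with pair $(i,j)$. Side $i$ of $A$ was last cut below $A'$, or was last cut at $A'$, or equals side $i$ of $A'$. In each case, \eqref{eq:sides} shows that it is at least $c\rho_+\ell_i(A')$. The same holds for $j$. Multiplying by the other $s-2$ sides gives \eqref{eq:vol}.

The split that created $A$ has $c_0\tau\le\Gamma\le CP(A)\rho_+^2$. So $e=\tau/P(A)$ satisfies $e\le C\rho_+^2$, and \eqref{eq:vol} gives $\tau\ge c\,v(x)e^s$.

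Next we bound $\rho=\rho(A)$, using Lemma~\ref{lem:greedy}(b) and \eqref{eq:gain}. If $A$ is not hidden, then $\tau\ge cP(A)\rho^2\ge c\,v(x)\rho^{2s}$ by \eqref{eq:vol}. If $A$ is hidden, then $P(A)\ge c\,v(A)\rho^{2(s-2)}$, and so $\tau\ge cP(A)\rho^4\ge c\,v(x)\rho^{2s}$. If $A$ is the root, we have $e=\tau$ and $\rho^4\le C\tau$ directly.

By \eqref{eq:ks}, the leaf average is within $C\sqrt e$ of its population value. In all cases, therefore,
\[
(\hat m(x)-m(x))^2\le C\min\big\{1,\ (\tau/v(x))^{1/s}\big\}.
\]
By \eqref{eq:rare}, the integral of the right side is at most
\[
C\tau^{1/s}+C\sqrt\tau\int_{\tau^{1/s}}^1t^{-s/2}\,dt ,
\]
which proves (a).

\textit{Step 5: the lower bound.} For a small constant $c_1$, put $a=c_1\tau^{1/(2s)}$ and
\[
m(x)=a\big(x_1-\tfrac12\big)\big(x_2-\tfrac12\big)+\frac1{8s}\sum_{j=3}^sx_j .
\]
Consider a node $A$ in which neither $x_1$ nor $x_2$ has been cut. For $\|h\|\le1$, expand $h(Y)$ to first order in the interaction term. The linear term has mean zero given $X_1$, and also given $X_2$. The remainder is at most $Ca^2$. So every split on $x_1$ or $x_2$ has $\Gamma\le CP(A)a^4$. On the other hand, \eqref{eq:gain} gives $G(A)\ge c\,\ell_j^2$ for $3\le j\le s$.

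If a split on $x_1$ or $x_2$ were chosen, Lemma~\ref{lem:greedy}(a) would give $\ell_j\le Ca^2$ for $3\le j\le s$, and
\[
\tau\le CP(A)a^4\le Ca^{2s}=Cc_1^{2s}\tau .
\]
This is false for small $c_1$. Hence $\hat m$ does not depend on $x_1$ or $x_2$, and $\|\hat m-m\|_2^2\ge a^2/144$. \qed

\end{document}
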